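\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\def\tr{\operatorname{tr}}
\def\Cov{\operatorname{Cov}}
\def\Ga{{\rm Ga}}
\def\Bc{\mathcal{B}}
\def\Ec{\mathcal{E}}
\def\Dc{\mathcal{D}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\newcommand{\qed}{\hfill$\Box$\bigskip}

\begin{document}
\title{Exact Posterior Sampling in Polynomial Time for Multivariate Student's $t$ Location-Scatter and Low-Leverage Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct samplers whose output has exactly the posterior distribution in multivariate Student's $t$ models with known degrees of freedom $\nu$.
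Their expected number of real arithmetic operations is polynomial in the sample size, the dimension, and a logarithmic measure of the conditioning of the data.
For unknown location and scatter, this holds under the independence Jeffreys prior for every $\nu\ge1$ and all data in general position.
Under the normal-inverse Wishart prior, it holds for all data when $\nu>1$ and the sample size exceeds an explicit bound.
For multivariate regression, it holds under either prior (with general position for the first) when $\nu$ exceeds a bound involving the dimensions and the largest leverage, but not the responses.
The construction rests on the observation that integrating out a scatter matrix makes the latent weights totally positive, so that monotone coupling from the past applies in any dimension.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Student's $t$ errors are a standard protection against outliers in Bayesian multivariate analysis.
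The posterior is usually explored by a data augmentation algorithm that alternates between the parameters and one latent weight per observation.
The draws are dependent and only approximately correct, and the user has to decide when to trust them.

A substantial literature addresses this difficulty.
Marchev and Hobert (2004), Roy and Hobert (2010), and Hobert et al.\ (2018) proved geometric ergodicity under improper priors, and Backlund and Hobert (2020) did so under the conjugate prior.
Hamura (2024) relaxed their tail conditions and found that the chain is uniformly ergodic in the conjugate case.
More recently, Hamura (2026) obtained trace-class results, and Brown and Khare (2026) proved uniform ergodicity for a general class of data augmentation samplers.
Independent draws from the posterior itself would remove the difficulty altogether.
Roy and Hobert (2010) showed how to obtain them under the independence Jeffreys prior when the sample size $n$ has its smallest possible value $p+d$, where $p$ and $d$ are the numbers of covariates and responses.
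For larger $n$, we know of no exact sampler whose cost has been shown to be polynomial in both $n$ and $d$.

Hamura's uniform ergodicity result suggests looking for one, because uniform ergodicity is what makes coupling from the past possible (Propp and Wilson, 1996; Foss and Tweedie, 1998).
It does not supply an efficient algorithm.
The coupler of Murdoch and Green (1998) takes on average $1/\varepsilon$ steps, where $\varepsilon$ is the minorization constant, and Hamura's minorizing function contains a factor less than one for every observation.
Efficient implementations usually need a monotone chain.

In this paper, we find a monotone chain and bound its coalescence time.
The main result is Theorem \ref{thm:main}.
For example, consider unknown location and scatter under the independence Jeffreys prior, with fixed $\nu>1$ and $n\ge d+2$ observations in general position.
An exact draw then costs $O(n^2d^3\beta^3)$ real arithmetic operations on average, where $\beta$ is the logarithm of a condition number of the data.
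The Cauchy case $\nu=1$ has a larger polynomial bound.
The data need not come from the model and may contain any number of outliers.
The theorem also covers the conjugate prior under a sample size condition, and regression under a leverage condition.
The latter requires $\nu$ to grow with the dimensions, so we obtain no time bound for regression with many covariates and few degrees of freedom.

Several ingredients come from earlier work.
Our update is a randomized, one-coordinate version of the monotone fixed point iteration of Kent and Tyler (1991).
Absorbing a location into a larger scatter matrix goes back to that paper and to Kent et al.\ (1994).
For a single unknown scale, our target is a marginal of an autogamma model, for which M\o ller (1999) and Wilson (2000) developed coupling from the past, and our rounding step is an instance of Wilson's multishift coupler.
Monotone likelihood ratios are propagated as in Fill (1998) and Peres and Winkler (2013).
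For finite chains, G\"obel et al.\ (2024) turn a known mixing bound into an exact sampler by occasional brute-force computation; our algorithm uses neither a mixing bound nor such a computation.

Section \ref{sec:model} gives the theorem and the basic algorithm, which is analyzed in Section \ref{sec:time}.
Sections \ref{sec:improper} and \ref{sec:mean} reduce the remaining cases to it by rejection sampling.

\section{The Model and Algorithm}
\label{sec:model}
Let $n\ge2$ and $\nu>0$, and suppose that, independently for $i=1,\dots,n$,
\[
y_i\mid u_i\sim{\rm N}_d(\Bc^\top x_i,\Sigma/u_i),\qquad u_i\sim\Ga(\nu/2,\nu/2),
\]
where $x_i\in\mathbb R^p$ and gamma distributions are indexed by shape and rate.
We allow $p=0$, which means that the mean is known to be zero.
Put $k=p+d$ and $w_i=(x_i^\top,y_i^\top)^\top\in\mathbb R^k$, and let $X$ and $W$ have rows $x_i^\top$ and $w_i^\top$.
Write ${\rm IW}_d(N,\Psi^{-1})$ for the density proportional to $|\Sigma|^{-(N+d+1)/2}\exp\{-\tr(\Psi\Sigma^{-1})/2\}$.
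We consider two priors.
\begin{itemize}
\item[(C)]
The conjugate prior $\Bc\mid\Sigma\sim{\rm N}_{p,d}(B_0,A,\Sigma)$, $\Sigma\sim{\rm IW}_d(\nu_0,\Psi_0^{-1})$, with $A,\Psi_0\succ0$ and $\nu_0>d-1$.
The data are arbitrary. Set
\[
N=n+\nu_0,\qquad
S_0=\begin{pmatrix}A^{-1}&A^{-1}B_0\\B_0^\top A^{-1}&\Psi_0+B_0^\top A^{-1}B_0\end{pmatrix}\succ0.
\]
\item[(J)]
The independence Jeffreys prior $|\Sigma|^{-(d+1)/2}$.
Here we always assume that $n>k$ and that the data are in \emph{general position}, that is, any $k$ of the $w_i$ are linearly independent.
Set $N=n-p$ and $S_0=0$.
\end{itemize}
Partition
\[
S(u)=S_0+\sum_{i=1}^nu_iw_iw_i^\top=\begin{pmatrix}T(u)&S_{12}\\S_{12}^\top&S_{22}\end{pmatrix},
\]
where $T=T(u)$ is $p\times p$.
The usual conjugate calculation gives
\[
\Sigma\mid u\sim{\rm IW}_d\big(N,(S_{22}-S_{12}^\top T^{-1}S_{12})^{-1}\big),\qquad
\Bc\mid\Sigma,u\sim{\rm N}_{p,d}(T^{-1}S_{12},T^{-1},\Sigma),
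\]
and the marginal posterior of the weights is
\begin{equation}
\pi(u)\propto\frac{|T(u)|^{r}}{|S(u)|^{m}}\prod_{i=1}^nu_i^{a-1}e^{-\nu u_i/2},\qquad
a=\frac{\nu+d}2,\quad m=\frac N2,\quad r=\frac{N-d}2.
\label{eq:pi}
\end{equation}
It therefore suffices to draw from $\pi$.

As is customary in exact simulation (Devroye, 1986), we assign unit cost to real arithmetic, comparisons, $\exp$, $\log$, integer parts, and uniform, normal, and gamma variates.
All constants hidden in $O(\cdot)$ are absolute.
The values of the data enter the cost through a number $L$.
Under (C), let
\[
L=\log\Big(n+N+\nu+\nu\tr A^{-1}+\max_iw_i^\top S_0^{-1}w_i/\nu\Big).
\]
Under (J), let $W_I$ run over the $k\times k$ submatrices of $W$ and let
\[
L=\beta+\frac1\delta\log\frac{n(\nu+d)}\delta,\qquad
\beta=\log\frac{|W^\top W|}{\min_I(\det W_I)^2},\qquad
\delta=\min\Big\{1,\frac{na-mk}{2n}\Big\}.
\]

\begin{thm}
\label{thm:main}
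Under (C) or (J), in each of the following cases, the posterior is proper and can be sampled exactly with an expected number of operations
\[
O\big(\varrho\,nk^2\{n(\nu+d)+Nk\}L^3\big).
\]
\begin{itemize}
\item[(i)] Known mean: $p=0$ and $\nu>0$. Here $\varrho=1$.
\item[(ii)] Unknown location: $p=1$, $x_i=1$ for all $i$, and $n(\nu+d)\ge N(d+1)+2$.
Here $\varrho=1$ under (J) and $\varrho=N^{1/2}L$ under (C).
\item[(iii)] Regression: $X$ has rank $p\ge1$ and, with $\bar h=\max_ix_i^\top(X^\top X)^{-1}x_i$,
\begin{equation}
\nu+d\ge N\bar h(d+4p).
\label{eq:leverage}
\end{equation}
Here $\varrho=p\log^2(Nk)$.
\end{itemize}
Under (J), we have $\delta=\min\{1,\nu/4\}$ in (i), $\delta\ge1/(2n)$ in (ii), and $\delta\ge3/20$ in (iii).
\end{thm}

Under (J), the condition in (ii) holds for every $\nu\ge1$, and $\delta\ge\min\{1,(\nu-1)/4\}$.
Under (C), it reads $n(\nu-1)\ge\nu_0(d+1)+2$.
If $W$ has integer entries of absolute value at most $H$, Hadamard's inequality gives $\beta\le k\log(nH^2)$, so $\beta$ is polynomial in the length of the input.

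Condition (\ref{eq:leverage}) does not become more demanding as $n$ grows if the leverages are of order $p/n$.
With equal leverages and prior (J), it is $\nu+d\ge(1-p/n)p(d+4p)$.
For comparison, the sufficient condition for geometric ergodicity in Proposition 5.1 of Hamura (2024) can hold only if $\nu+d-2>(1-p/n)(p+d)^2$.

All cases will be reduced to the family
\begin{equation}
\mu_b(u)\propto\widetilde\mu_b(u)=|S(u)|^{-m}\prod_{i=1}^nu_i^{a-1}e^{-b_iu_i},\qquad b\in(0,\infty)^n.
\label{eq:mu}
\end{equation}
Define $q_i(u)=w_i^\top S(u)^{-1}w_i$ and $\ell_i(u)=u_iq_i(u)$.
We order vectors coordinatewise, and use ``increasing'' and ``decreasing'' in the weak sense.
Each $q_i$ is decreasing, and
\begin{equation}
\frac{\partial\log|S|}{\partial u_i}=q_i,\qquad
\sum_{i=1}^n\ell_i=k-\tr(S_0S^{-1}),\qquad
\frac{\partial^2\log\mu_b}{\partial u_i\partial u_j}=m(w_i^\top S^{-1}w_j)^2\ge0\quad(i\ne j).
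\label{eq:basic}
\end{equation}
The last relation says that $\mu_b$ is multivariate totally positive of order two.
For such a density, any two increasing functions have nonnegative covariance when it exists (the FKG inequality; see Karlin and Rinott, 1980).

Until the end of Section \ref{sec:time}, we assume only that $S_0\succ0$, $n\ge2$, and $a,m\ge1/2$, and we write $\mu=\mu_b$.
We work on $[0,\infty]^n$ and set $q_i(u)=0$ if some coordinate of $u$ is infinite.

\begin{algo}
\label{algo:cftp}
A random map $F$ of $[0,\infty]^n$ is generated as follows.
\begin{itemize}
\item
Draw independently $i$ uniform on $\{1,\dots,n\}$, $\omega$ uniform on $(0,1)$, $G\sim\Ga(a,1)$, $G'\sim\Ga(m+1,1)$, and $\Delta\sim\Ga(2,m)$.
Put $M(0)=0$ and, for $q>0$,
\[
M(q)=G'\exp\big\{\Delta\big(\lfloor(\log q)/\Delta+\omega\rfloor-\omega\big)\big\}.
\]
\item
Let $F(u)$ be $u$ with its $i$th coordinate replaced by $G/\{b_i+M(q_i(u))\}$.
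\end{itemize}
Let $F_1,F_2,\dots$ be independent copies of $F$, each generated once and then reused.
For $s=1,2,4,\dots$, apply $F_1\circ\dots\circ F_s$ to $(0,\dots,0)$ and to $(\infty,\dots,\infty)$.
Stop when the two results agree, and return their common value.
\end{algo}

\begin{lem}
\label{lem:valid}
The map $F$ is increasing, and the update of each coordinate is reversible with respect to $\mu$.
For $q,q'>0$,
\begin{equation}
M(q)/q\sim\Ga(m,1),\qquad\Pr\{M(q)\ne M(q')\}\le m|\log(q/q')|.
\label{eq:coupler}
\end{equation}
If Algorithm \ref{algo:cftp} stops almost surely, its output has distribution $\mu$.
\end{lem}

\pf{Lemma \ref{lem:valid}}
Since $M$ is increasing and $q_i$ is decreasing, $F$ is increasing.
We have $M(q)/q=G'e^{-\Delta\omega'}$, where $\omega'$ is the fractional part of $(\log q)/\Delta+\omega$.
It is uniform and independent of $(\Delta,G')$.
Thus $\Delta\omega'\sim\Ga(1,m)$ and $e^{-\Delta\omega'}\sim{\rm Beta}(m,1)$, which gives the first part of (\ref{eq:coupler}).
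Given $\Delta$, the integer parts for $q$ and $q'$ differ with probability at most $|\log(q/q')|/\Delta$, and $E[1/\Delta]=m$.

Fix the coordinates other than $u_i$.
If $w_i=0$, the update is a draw from the full conditional distribution.
Otherwise, let $1/\zeta$ be the value of $q_i$ at $u_i=0$.
Then $|S(u)|\propto\zeta+u_i$ and $q_i(u)=1/(\zeta+u_i)$.
The full conditional density of $u_i$ is therefore a marginal of the density proportional to
\begin{equation}
u_i^{a-1}e^{-b_iu_i}\,v^{m-1}e^{-v(\zeta+u_i)}.
\label{eq:joint}
\end{equation}
The update draws $v=M(q_i(u))$ from its conditional distribution given $u_i$, and then $u_i$ from its conditional distribution given $v$.
Hence it is reversible.

The last assertion is the argument of Propp and Wilson (1996).
If $U\sim\mu$ is independent of the maps, then $F_1\circ\dots\circ F_s(U)\sim\mu$ for every $s$.
By monotonicity, this vector equals the output for all large $s$.
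\qed

Exactness does not depend on gamma mixing.
Take $p=0$, prior (C), and any mixing density $h$ with $\int_0^\infty u^{d/2}h(u)du<\infty$, the condition of Hamura (2024).
Replace $G/(b_i+v)$ by the quantile, at an independent uniform level, of the density proportional to $u^{d/2}h(u)e^{-vu}$.
This quantile is decreasing in $v\ge0$, and Lemma \ref{lem:valid} holds for the corresponding posterior with the same proof.
The algorithm stops almost surely, because $2n$ steps produce coalescence with positive probability: one pass through the coordinates makes the upper state finite, and a second can merge each coordinate.
We bound the running time only for Student's $t$ errors.

\section{The Time to Coalescence}
\label{sec:time}
Let $\tau$ be the first $s$ for which $F_1\circ\dots\circ F_s$ is constant, and put
\[
L_0=\log\Big(n+a+m+\max_iq_i(0)/b_i\Big).
\]

\begin{prp}
\label{prp:time}
There is an integer $s_*=O(n(na+mk)L_0^3)$ such that $\Pr(\tau>js_*)\le2^{-j}$ for $j=1,2,\dots$.
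Algorithm \ref{algo:cftp} returns an exact draw from $\mu$ in $O(k^2s_*)$ expected operations.
\end{prp}

The proof uses the increasing energy function
\[
V(u)=\sum_{i=1}^n(a\log u_i+b_iu_i)+m\log|S(u)|.
\]
We start the chain from a distribution whose likelihood ratio with respect to $\mu$ is monotone.
The mean of $V$ then moves in one direction only.
The next lemma shows that it must move appreciably as long as the chain is far from $\mu$, and the total distance that it can travel is $O((na+mk)L_0)$.

Let $U\sim\mu$, and let $U'$ be obtained by updating its $i$th coordinate.
For increasing $f$, define
\[
\Ec_i(f)=\tfrac12E\big[\{f(U)-f(U')\}\{V(U)-V(U')\}\big].
\]
The integrand is nonnegative because $U$ and $U'$ are comparable.
By invariance, $U_i$ lies stochastically between
\begin{equation}
\xi_i^-=G/\{b_i+M(q_i(0))\}\quad\text{and}\quad\xi_i^+=G/b_i.
\label{eq:xi}
\end{equation}
The function $V$ is integrable under any distribution whose marginals have this property, since $|V(u)|$ is at most a multiple of $1+\sum_i(u_i+|\log u_i|)$.

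\begin{lem}
\label{lem:energy}
Let $K$ be a cube of side $\Lambda$ in the coordinates $t_i=\log u_i$.
For every measurable increasing $f\colon(0,\infty)^n\to\mathbb R$,
\[
\int_K\int_K|f(u)-f(u')|\,\mu(du)\mu(du')\le6\Lambda\sum_{i=1}^n\Ec_i(f).
\]
\end{lem}

\pf{Lemma \ref{lem:energy}}
Truncating $f$ decreases $\Ec_i(f)$, so by Fatou's lemma we may take $f$ bounded.
Mollification in $t$ preserves monotonicity and converges almost everywhere, so by dominated convergence we may also take $f$ smooth.

By the Cauchy--Binet formula, $|S(u)|$ is a polynomial with nonnegative coefficients.
Hence $\log|S|$ is convex in $t$, a fact also used by Barthe (1998), and the density of $t$ is log-concave.
We use the isoperimetric inequality of Applegate and Kannan (1991) and Dyer and Frieze (1991) in its functional form: for a log-concave density on a convex body of diameter $\Lambda$ in the maximum norm, and a smooth $f$ with median $f_0$, we have $E|f-f_0|\le\Lambda E\|\nabla f\|_1$.
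Applied to the restriction of $\mu$ to $K$, it bounds the double integral by $2\Lambda\sum_iE_\mu[\partial f/\partial t_i]$.
It remains to prove that
\begin{equation}
E_\mu[\partial f/\partial t_i]\le3\Ec_i(f).
\label{eq:onedim}
\end{equation}

Condition on the other coordinates, and regard $f$ and $V$ as functions of $t=\log U_i$.
Let $t'=\log U_i'$, and let $\phi$ be the density of $t$.
Since $(t,t')$ is exchangeable, the conditional version of $\Ec_i(f)$ equals $\int f'(\sigma)J(\sigma)d\sigma$, where
\[
J(\sigma)=E\big[\{V(t')-V(t)\}1(t<\sigma<t')\big].
\]
We show that $J(\sigma)\ge\phi(\sigma)/3$.
Let $v$ be the variable in (\ref{eq:joint}), with $v=0$ if $w_i=0$.
Put $g=(b_i+v)e^\sigma$ and $\lambda=V'(\sigma)$.
Then
\[
\lambda=a+b_ie^\sigma+m\ell_i=a+E[g\mid t=\sigma]\ge1/2,
\]
where $\ell_i$ is evaluated at $u_i=e^\sigma$.
Moreover, $V''=b_iu_i+m\ell_i(1-\ell_i)$ lies between $0$ and $V'$.
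It follows that
\[
V(\sigma+x)-V(\sigma)\ge\lambda x\quad(x>0),\qquad
V(\sigma)-V(\sigma+x)\ge\lambda(1-e^x)\quad(x<0).
\]

Given $v$, the variables $t-\sigma$ and $t'-\sigma$ are independent with density $\rho/Z$, where $\rho(x)=\exp\{ax-g(e^x-1)\}$.
Let $Z_-$ and $Z_+$ be the integrals of $\rho$ over the negative and positive half-lines, so that $Z=Z_-+Z_+$, and put
\[
A_-=\int_{-\infty}^0(1-e^x)\rho(x)dx,\qquad A_+=\int_0^\infty x\rho(x)dx.
\]
The preceding bounds give $J(\sigma)\ge\lambda E[(Z_-A_++Z_+A_-)/Z^2]$.
Integrating $\rho'=(a-ge^x)\rho$ over each half-line yields
\[
gA_-=1+(g-a)Z_-,\qquad g\int_0^\infty(e^x-1)\rho(x)dx=1+(a-g)Z_+.
\]
For $x\ge0$, the function $\chi(x)=1-(1+x)e^{-x}$ satisfies $\chi(0)=0$, $\chi(x)\le x$, and $\chi'(x)\le x$.
Integration by parts gives
\[
g\int_0^\infty(e^x-1-x)\rho(x)dx=\int_0^\infty\{a\chi(x)+\chi'(x)\}\rho(x)dx\le(a+1)A_+.
\]
Therefore $(a+1+g)A_+\ge1+(a-g)Z_+$ and $(a+1+g)A_-\ge1+(g-a)Z_-$.
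Multiplying these by $Z_-$ and $Z_+$ and adding, we obtain $(a+1+g)(Z_-A_++Z_+A_-)\ge Z$.

Finally, $1/Z$ is the conditional density of $t$ at $\sigma$ given $v$.
By Bayes' formula and Jensen's inequality,
\[
J(\sigma)\ge\lambda\phi(\sigma)E\Big[\frac1{a+1+g}\Bigm|t=\sigma\Big]\ge\frac\lambda{1+\lambda}\phi(\sigma)\ge\frac{\phi(\sigma)}3.
\]
This proves (\ref{eq:onedim}).
\qed

\pf{Proposition \ref{prp:time}}
Let $P$ be the kernel of one step.
Let $U_s^-$ and $U_s^+$ be the forward trajectories from $(0,\dots,0)$ and $(\infty,\dots,\infty)$ under the same maps.
Then $\Pr(\tau>s)=\Pr(U_s^-\ne U_s^+)$.

\medskip\noindent{\it Step 1: two bounding distributions.}
Attach to coordinate $i$ the pair (\ref{eq:xi}), computed from the variates of its latest update, or from independent variates if it has not been updated.
At any fixed time these pairs are independent of each other and of the sequence of chosen indices, and their distribution does not depend on the time.
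In every trajectory, coordinate $i$ lies between $\xi_i^-$ and $\xi_i^+$ from its first update on.
Let $\mu_0^\pm$ be the distribution of $\xi^\pm$ and put $\mu_s^\pm=\mu_0^\pm P^s$.
A trajectory started at $\xi^-$ or $\xi^+$ always stays between the current $\xi^-$ and $\xi^+$.
Thus $\mu_s^\pm$ lies stochastically between $\mu_0^-$ and $\mu_0^+$.

Let $f_s^\pm=d\mu_s^\pm/d\mu$.
The function $f_0^+\propto|S|^m$ is increasing.
With $v_i=M(q_i(0))$, we have
\[
f_0^-(u)\propto|S(u)|^m\prod_{i=1}^nE[(b_i+v_i)^ae^{-v_iu_i}].
\]
Since $(b_i+v)^a$ is increasing in $v$, Chebyshev's association inequality gives
\[
\frac{E[v_i(b_i+v_i)^ae^{-v_iu_i}]}{E[(b_i+v_i)^ae^{-v_iu_i}]}
\ge\frac{E[v_ie^{-v_iu_i}]}{E[e^{-v_iu_i}]}=\frac{mq_i(0)}{1+u_iq_i(0)}\ge mq_i(u).
\]
By (\ref{eq:basic}), $f_0^-$ is decreasing.
Reversibility gives $f_s^\pm=P^sf_0^\pm$, and $P$ preserves monotonicity.
Hence $f_s^+$ and $-f_s^-$ are increasing for all $s$.

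\medskip\noindent{\it Step 2: their convergence.}
Write $e_s^\pm=\int Vd\mu_s^\pm$.
By reversibility,
\begin{equation}
\pm(e_s^\pm-e_{s+1}^\pm)=\frac1n\sum_{i=1}^n\Ec_i(\pm f_s^\pm)\ge0.
\label{eq:decrement}
\end{equation}
Put $\Omega=1+\sum_iv_i/b_i$.
Then $\xi^+\le\Omega\xi^-$ and $S(\xi^+)\preceq\Omega S(\xi^-)$, while $E\log\Omega\le\log E\Omega\le3L_0$.
Since each sequence $e_s^\pm$ is monotone and stays in $[e_0^-,e_0^+]$,
\begin{equation}
\sum_{s\ge0}|e_s^\pm-e_{s+1}^\pm|\le e_0^+-e_0^-\le3(na+mk)L_0+na.
\label{eq:total}
\end{equation}

For $x>0$, we have $\Pr(G>x)\le a/x$, $\Pr(G<x)\le2x^{1/2}$, and $\Pr(v_i>x)\le mq_i(0)/x$.
By a union bound, there is $\Lambda=O(L_0)$ such that the cube $K=\{u:\max_i|\log(b_iu_i)|\le\Lambda/2\}$ has probability at least $19/20$ under $\mu$ and under every $\mu_s^\pm$.
For any probability density $f$ with respect to $\mu$,
\[
\int|f-1|d\mu\le\int_K\int_K|f(u)-f(u')|\,\mu(du)\mu(du')+2\int_{K^c}fd\mu+2\mu(K^c).
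\]
Lemma \ref{lem:energy} and (\ref{eq:decrement}) now give
\[
\|\mu_s^\pm-\mu\|_{\rm TV}\le3\Lambda n|e_s^\pm-e_{s+1}^\pm|+1/10.
\]
The left side decreases with $s$.
Averaging over $s<s_1$ and using (\ref{eq:total}), we find $s_1=O(n(na+mk)L_0^2)$ such that $\|\mu_{s_1}^\pm-\mu\|_{\rm TV}\le1/5$.

\medskip\noindent{\it Step 3: the extreme trajectories.}
Let $\Dc(s)$ be the supremum of $E[f(U_s^+)-f(U_s^-)]$ over measurable increasing $f\colon[0,\infty]^n\to[0,1]$.
For such $f$, the function $P^sf$ is increasing and has oscillation at most $\Dc(s)$.
Thus $\Dc(s+s')\le\Dc(s)\Dc(s')$.
In $s_0=\lceil n\log(10n)\rceil$ steps, every coordinate is updated with probability at least $9/10$, and then $\xi^-\le U_{s_0}^-\le U_{s_0}^+\le\xi^+$.
By Step 2, $\Dc(s_0+s_1)\le1/10+2/5=1/2$.
Consequently,
\begin{equation}
\Dc(s)\le2^{-\lfloor s/(s_0+s_1)\rfloor}.
\label{eq:D}
\end{equation}

\medskip\noindent{\it Step 4: exact coalescence.}
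An update of a coordinate with $w_i=0$ gives the same value in both trajectories.
For $w_i\ne0$, put $H=3L_0+\log(10s_0)$ and consider the increasing function
\[
\psi_i(u)=\min\big[1,H^{-1}\log\{q_i(0)/q_i(u)\}\big]\in[0,1].
\]
We have $S(u)\preceq\{1+\sum_ju_jq_j(0)\}S_0$ for finite $u$, and $E[1+\sum_j\xi_j^+q_j(0)]\le e^{3L_0}$.
Hence $\Pr\{\psi_i(U_s^+)=1\}\le ne^{-s/n}+e^{3L_0-H}$, where the first term accounts for coordinates not yet updated.
When $\psi_i(U_s^+)<1$,
\[
\log\{q_i(U_s^-)/q_i(U_s^+)\}=H\{\psi_i(U_s^+)-\psi_i(U_s^-)\}.
\]
By (\ref{eq:coupler}), step $s+1$ assigns different values in the two trajectories with probability at most
\[
mH\Dc(s)+ne^{-s/n}+1/(10s_0).
\]
By (\ref{eq:D}), this is at most $3/(10s_0)$ for all $s\ge s_2$, where $s_2=O((s_0+s_1)L_0)$.
With probability at least $6/10$, the next $s_0$ steps therefore update every coordinate and always assign equal values.
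So $s_*=s_2+s_0$ consecutive maps compose to a constant with probability greater than $1/2$.
Disjoint blocks of maps are independent, and one constant block makes the whole composition constant.
This proves the tail bound.

The algorithm takes at most $4\tau$ steps in each trajectory.
After $S_0$ has been inverted once, each step costs $O(k^2)$, since the inverse of $S_0+\sum_{u_i<\infty}u_iw_iw_i^\top$ can be maintained by rank-one updates.
Lemma \ref{lem:valid} gives exactness.
\qed

\section{Exact Sampling When the Prior is Improper}
\label{sec:improper}
When $S_0=0$, the lower starting state is unavailable because $S(0)$ is singular.
Replacing $S_0$ by a small positive definite matrix does not directly give a rejection sampler, since the resulting density is too small near the origin.
We correct this by a change of variables.

\begin{prp}
\label{prp:improper}
Assume (J) and $c=na-mk>0$.
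Then $\widetilde\mu_b$ is integrable for every $b\in(0,\infty)^n$.
After $O(n^2k^2\beta/\delta^2)$ deterministic operations, an exact draw from $\mu_b$ is obtained by rejection sampling from an expected number of at most $e^3$ runs of Algorithm \ref{algo:cftp}, each with
\[
L_0=O\big(L+\log(\max_ib_i/\min_ib_i)\big).
\]
\end{prp}

The first step of the proof is the familiar rescaling to nearly equal leverages; see Tyler (1987), Forster (2002), and Hardt and Moitra (2013).

\pf{Proposition \ref{prp:improper}}
{\it Step 1: balanced weights.}
Put $\theta=k/n$.
We first find $z\in(0,\infty)^n$ with
\begin{equation}
\max_i|\ell_i(z)-\theta|\le\delta/(2n).
\label{eq:balanced}
\end{equation}
By the Cauchy--Binet formula, $|S(z)|=\sum_{|I|=k}(\det W_I)^2\prod_{i\in I}z_i$.
Keeping only the term of the $k$ largest weights shows that $\Phi(z)=\log|S(z)|-\theta\sum_i\log z_i$ is at least $\Phi(1,\dots,1)-\beta$.
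Start from $z=(1,\dots,1)$.
While some $i$ violates (\ref{eq:balanced}), multiply $z_i$ by $\theta(1-\ell_i)/\{\ell_i(1-\theta)\}$; general position and $n>k$ ensure that $0<\ell_i<1$.
This lowers $\Phi$ by
\[
\theta\log\frac\theta{\ell_i}+(1-\theta)\log\frac{1-\theta}{1-\ell_i}
\ge\frac{(\ell_i-\theta)^2}{2\max(\ell_i,\theta)}\ge\frac{\delta^2}{12nk}.
\]
There are thus at most $12nk\beta/\delta^2$ steps, and each costs $O(nk)$ by rank-one updating.
Since $m\le n/2$ and $a-m\theta=c/n\ge2\delta$, the final $z$ satisfies
\begin{equation}
m\ell_i(z)\le a-\delta,\qquad i=1,\dots,n.
\label{eq:margin}
\end{equation}

To bound the spread of $z$, relabel so that $z_1\ge\dots\ge z_n$.
The number $\ell_i(z)$ is the fraction of the Cauchy--Binet sum contributed by sets containing $i$.
Comparison with the term $I=\{1,\dots,k\}$ gives $\ell_n(z)\le e^\beta z_n/z_k$ and $1-\ell_1(z)\le e^\beta z_{k+1}/z_1$.
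Both left sides are at least $1/(2n)$ by (\ref{eq:balanced}).
Therefore
\begin{equation}
\max_iz_i/\min_iz_i\le4n^2e^{2\beta}.
\label{eq:spread}
\end{equation}
The $\ell_i$ are homogeneous of degree zero, so we may rescale $z$ to have $\sum_ib_iz_i=1$.

\medskip\noindent{\it Step 2: a monotonicity property.}
For any set $I$, the function $\sum_{i\in I}\ell_i=k-\sum_{i\notin I}\ell_i$ is increasing in the coordinates in $I$ and decreasing in the others.
Given $u$ and $x>0$, take $I=\{i:u_i<xz_i\}$ and move from $u$ to $xz$.
This shows that $\sum_{i\in I}\ell_i(u)\le\sum_{i\in I}\ell_i(z)$.
These sets are the upper level sets of $i\mapsto(z_i/u_i)^\delta$.
Integrating over the levels and using (\ref{eq:margin}), we get
\begin{equation}
\sum_{i=1}^n\{a-\delta-m\ell_i(u)\}(z_i/u_i)^\delta\ge0.
\label{eq:flow}
\end{equation}
Let $Q(u)=|S(u)|^{-m}\prod_iu_i^{a-\delta}$, which is homogeneous of degree $c-n\delta$.
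By (\ref{eq:flow}), $Q$ increases along each path $x\mapsto((u_i^\delta+xz_i^\delta)^{1/\delta})_{i=1}^n$, $x\ge0$.

\medskip\noindent{\it Step 3: the rejection sampler.}
Put $\eta=1-e^{-\delta/c}$ and $\varepsilon=\eta^{1/\delta}$, and define
\[
\Gamma(u)_i=\{(1-\eta)u_i^\delta+\eta z_i^\delta\}^{1/\delta}.
\]
This is a bijection from $(0,\infty)^n$ onto $\prod_i(\varepsilon z_i,\infty)$, with Jacobian
\[
|D\Gamma(u)|=e^{-n\delta/c}\prod_{i=1}^n\{u_i/\Gamma(u)_i\}^{\delta-1}.
\]
By Step 2, $Q(\Gamma(u))\ge Q(e^{-1/c}u)=e^{-1+n\delta/c}Q(u)$.
Since $\delta\le1$, the power mean inequality gives $\Gamma(u)\le u+z$, so that $\sum_ib_i\Gamma(u)_i\le\sum_ib_iu_i+1$.
Together, these imply
\[
\widetilde\mu_b(u)\le e^2\,\widetilde\mu_b(\Gamma(u))\,|D\Gamma(u)|.
\]
Let $\widetilde\mu_b^*$ be (\ref{eq:mu}) with $S_0$ replaced by $S_*=\varepsilon S(z)/(mk)\succ0$.
Then $\widetilde\mu_b^*\le\widetilde\mu_b$ everywhere.
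For $u'$ in the image of $\Gamma$, we have $S_*\preceq S(u')/(mk)$, and hence $\widetilde\mu_b(u')\le e\,\widetilde\mu_b^*(u')$.
Thus
\begin{equation}
\widetilde\mu_b(u)\le e^3\,\widetilde\mu_b^*(\Gamma(u))\,|D\Gamma(u)|,
\label{eq:envelope}
\end{equation}
which proves integrability.

Draw $u'$ from the normalized $\widetilde\mu_b^*$ by Algorithm \ref{algo:cftp}, and reject it if it is outside the image of $\Gamma$.
Otherwise, accept $u=\Gamma^{-1}(u')$ with probability equal to the left side of (\ref{eq:envelope}) divided by the right side.
An accepted value has distribution $\mu_b$, and the probability of acceptance is $e^{-3}\int\widetilde\mu_b/\int\widetilde\mu_b^*\ge e^{-3}$.
Finally,
\[
\frac{w_i^\top S_*^{-1}w_i}{b_i}=\frac{mk\ell_i(z)}{\varepsilon b_iz_i}\le\frac{nmk}\varepsilon\,\frac{\max_jb_jz_j}{\min_jb_jz_j},
\qquad\log\frac1\varepsilon\le\frac1\delta\log\frac{2c}\delta.
\]
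With (\ref{eq:spread}) and $2c\le n(\nu+d)$, these give the bound on $L_0$.
\qed

When $p=0$, we have $\pi=\mu_b$ with $b_i=\nu/2$, and $c=n\nu/2$ under (J).
Propositions \ref{prp:time} and \ref{prp:improper} therefore prove Theorem \ref{thm:main}(i).

\section{Exact Sampling When the Mean is Unknown}
\label{sec:mean}
For $p\ge1$, the factor $|T(u)|^r$ in (\ref{eq:pi}) can destroy total positivity.
We remove it by bounding its logarithm with a tangent plane.
Note that $m\ge1$ and $1/2\le r\le m$ under both priors.
For a $p\times p$ matrix $R\succ0$, put
\[
b_i(R)=\frac\nu2-r\,x_i^\top R^{-1}x_i,\qquad
\alpha_R(u)=\exp\big[-r\{\tr(R^{-1}T(u))-\log|R^{-1}T(u)|-p\}\big].
\]
Then $\alpha_R\le1$ and $\pi\propto\alpha_R\widetilde\mu_{b(R)}$.
If all $b_i(R)$ are positive, a \emph{trial at $R$} draws $u\sim\mu_{b(R)}$ and accepts it with probability $\alpha_R(u)$.
An accepted value has distribution $\pi$ whatever $R$ is.
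We may therefore choose $R$ at random before each trial without losing exactness.
Integrability of $\widetilde\mu_{b(R)}$ also implies that the posterior is proper.
Under (C), a sufficiently large $R$ gives an exact sampler for every design and every $\nu$, and the conditions in Theorem \ref{thm:main} serve only to bound its cost.

\begin{lem}
\label{lem:moments}
Assume (C), or (J) with $na>mk$, and let $E_b$ denote expectation under $\mu_b$.
Then, for all $i$, all $b,b'\in(0,\infty)^n$, and all matrices $C_1,\dots,C_n$ of a common size,
\begin{align}
&b_iE_b[u_i]=a-mE_b[\ell_i],\label{eq:mean}\\
&|\log E_b[u_i]-\log E_{b'}[u_i]|\le\max_j|\log b_j-\log b_j'|,\label{eq:lipschitz}\\
&E_b\Big\|\sum_{j=1}^n(u_j-E_b[u_j])C_j\Big\|_F^2\le\sum_{j=1}^n\|C_j\|_F^2E_b[u_j]/b_j,\label{eq:variance}
\end{align}
where $\|\cdot\|_F$ is the Frobenius norm.
\end{lem}

\pf{Lemma \ref{lem:moments}}
Given the other coordinates, $u_i$ is stochastically smaller than $\Ga(a,b_i)$, so its positive moments are finite.
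The conditional density of $\log u_j$ vanishes at $\pm\infty$ and has logarithmic derivative $a-b_ju_j-m\ell_j$.
Integration by parts gives (\ref{eq:mean}) and
\[
\Cov\Big(u_i,\sum_jb_ju_j+m\sum_j\ell_j\Big)=E_b[u_i].
\]
By (\ref{eq:basic}), $\sum_j\ell_j$ is increasing.
The FKG inequality thus yields $\Cov(u_i,u_j)\ge0$ and $\sum_jb_j\Cov(u_i,u_j)\le E_b[u_i]$.
Now (\ref{eq:lipschitz}) follows from $\partial E_b[u_i]/\partial\log b_j=-b_j\Cov(u_i,u_j)$.
For (\ref{eq:variance}), expand the square and use $2\tr(C_i^\top C_j)\le\|C_i\|_F^2b_j/b_i+\|C_j\|_F^2b_i/b_j$.
\qed

\pf{Theorem \ref{thm:main}(ii)}
The assumption is that $c=na-mk\ge1$, which gives $\delta\ge1/(2n)$ under (J).
Write $\sigma=\sum_iu_i$, and let $b$ denote the common value of the $b_i$.

Under (J), $T(u)=\sigma$ and $|S(u)|$ is homogeneous of degree $k$.
Under both $\pi$ and $\mu_b$, the direction $u/\sigma$ is therefore independent of $\sigma$, and it has the same distribution in the two cases.
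Under $\pi$, we have $\sigma\sim\Ga(n\nu/2,\nu/2)$ because $na+r-mk=n\nu/2$.
So we draw once from $\mu_b$ with $b=1$ by Proposition \ref{prp:improper}, and rescale the result to have an independent total with this gamma distribution.

Under (C), $T(u)=A^{-1}+\sigma$.
Put $H=\log\{4(r+\nu A^{-1}+4na)\}=O(L)$.
For each trial, draw $y$ uniformly from $[-H,H]$ and use
\[
R_y=(2r/\nu)(1+e^y),\qquad b=b(R_y)=(\nu/2)/(1+e^{-y}).
\]
Both $\log R_y$ and $\log b$ are $1$-Lipschitz in $y$, and each trial has $L_0=O(L)$.

We claim that the logarithm of every quantile of $T$ under $\mu_b$ is $1$-Lipschitz in $\log b$.
Let $\lambda\ge1$ and $u\sim\mu_{\lambda b}$.
The likelihood ratio of $u$ with respect to $\mu_b$ is decreasing.
That of $\lambda u$ is proportional to $\{|S|/|S+(\lambda-1)S_0|\}^m$, which is increasing by (\ref{eq:basic}).
By the FKG inequality, $\mu_b$ lies stochastically between the distributions of $u$ and $\lambda u$, which proves the claim.

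Given $u/\sigma$, the density of $\sigma$ under $\mu_b$ is $\sigma^{c-1}e^{-b\sigma}$ times an increasing function.
Since $c\ge1$, it follows that at $y=-H$,
\[
\Pr(T\le R_y)\le bR_y=re^{-H}\le1/4.
\]
At $y=H$, we have $b\ge\nu/4$, so (\ref{eq:mean}) and Markov's inequality give
\[
\Pr(T\ge R_y)\le(\nu A^{-1}+4na)e^{-H}\le1/4.
\]
Fix a level in $(1/4,3/4)$ and let $T_y$ be the corresponding quantile.
The function $y\mapsto\log(T_y/R_y)$ is $2$-Lipschitz and has a zero in $[-H,H]$.
Its absolute value is thus at most $m^{-1/2}$ on a subinterval of length at least $m^{-1/2}/2$.
There the acceptance probability is at least $e^{-1}$, since $e^x-1-x\le x^2$ for $|x|\le1$.
Integrating over $y$ and the level shows that a trial succeeds with probability at least $1/(8eHm^{1/2})$.
Proposition \ref{prp:time} completes the proof.
\qed

\pf{Theorem \ref{thm:main}(iii)}
Condition (\ref{eq:leverage}) says that $a\ge m\bar h(k+3p)$.
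Hence $\gamma=a-m\bar hk$ satisfies
\[
\gamma\ge3mp\bar h,\qquad\gamma\ge\frac{3pa}{k+3p}\ge\frac3{10}.
\]
Since $\bar h\ge1/n$, we have $na-mk\ge n\gamma$, and so $\delta\ge3/20$ under (J).

\medskip\noindent{\it Step 1: a contraction.}
Put $R_0=T(0)+(2\gamma/\nu)X^\top X$, and call $R$ admissible if $R\succeq(5/6)R_0$.
We have $x_i^\top R_0^{-1}x_i\le\nu/(6mp)$.
For admissible $R$, it follows that
\begin{equation}
r\,x_i^\top R^{-1}x_i\le\nu/5,\qquad3\nu/10\le b_i(R)\le\nu/2.
\label{eq:admissible}
\end{equation}
By Proposition \ref{prp:time} or \ref{prp:improper}, a draw from $\mu_{b(R)}$ then costs $O(nk^2(na+mk)L^3)$ on average.

Define $\overline T(R)=E_{b(R)}[T(u)]$.
By (\ref{eq:mean}), $E_{b(R)}[u_i]$ lies between $(2/\nu)(a-mE_{b(R)}[\ell_i])$ and $10a/(3\nu)$.
Since $x_ix_i^\top\preceq\bar hX^\top X$ and $\sum_i\ell_i\le k$,
\begin{equation}
R_0\preceq\overline T(R)\preceq\{5a/(3\gamma)\}R_0\preceq2kR_0.
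\label{eq:range}
\end{equation}
Let $D(R,R')$ be Thompson's metric, the least $x\ge0$ with $e^{-x}R\preceq R'\preceq e^xR$.
By (\ref{eq:admissible}), $|\log b_i(R)-\log b_i(R')|\le(2/3)D(R,R')$ for admissible $R$ and $R'$.
Thus (\ref{eq:lipschitz}) gives
\begin{equation}
D(\overline T(R),\overline T(R'))\le(2/3)D(R,R').
\label{eq:contraction}
\end{equation}
Moreover, with $\overline T=\overline T(R)$, relations (\ref{eq:variance}), (\ref{eq:admissible}), and (\ref{eq:range}) give
\begin{equation}
E_{b(R)}\big\|\overline T^{-1/2}T(u)\overline T^{-1/2}-I\big\|_F^2
\le\max_i\frac{x_i^\top\overline T^{-1}x_i}{b_i(R)}\sum_{i=1}^nE_{b(R)}[u_i]\,x_i^\top\overline T^{-1}x_i\le\frac5{9m},
\label{eq:concentration}
\end{equation}
since the sum is at most $p$.

\medskip\noindent{\it Step 2: choosing $R$.}
Put $\epsilon=1/\{11(mp)^{1/2}\}$, and let $J=O(\log(Nk))$ be the least positive integer with $(2/3)^J\log(2k)\le\epsilon$.
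A round proceeds as follows.
For $j=0,\dots,J-1$, let $R_{j+1}$ be the average of $T(u)$ over $242pJ$ independent draws from $\mu_{b(R_j)}$, and abandon the round if $R_{j+1}$ is not admissible.
Then make one trial at $R_J$.
Independent rounds are repeated until a value is accepted.

By (\ref{eq:concentration}) and Chebyshev's inequality, given an admissible $R_j$, the event
\[
\big\|\overline T(R_j)^{-1/2}R_{j+1}\overline T(R_j)^{-1/2}-I\big\|_F\le\epsilon
\]
has probability at least $1-1/(2J)$.
On this event, $R_{j+1}$ is admissible by (\ref{eq:range}), and $D(R_{j+1},\overline T(R_j))\le2\epsilon$.
With probability at least $1/2$, all $J$ events occur.
In that case, (\ref{eq:range}) and (\ref{eq:contraction}) show that $D_j=D(R_j,\overline T(R_j))$ satisfies
\[
D_0\le\log(2k),\qquad D_{j+1}\le2\epsilon+(2/3)(D_j+2\epsilon).
\]
Hence $D_J\le11\epsilon=(mp)^{-1/2}$.

\medskip\noindent{\it Step 3: the final trial.}
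By (\ref{eq:concentration}), the final draw satisfies $\|\overline T(R_J)^{-1/2}T(u)\overline T(R_J)^{-1/2}-I\|_F^2\le4/(5m)$ with conditional probability at least $11/36$.
Since $m\ge1$, the eigenvalues $\lambda_1,\dots,\lambda_p$ of $R_J^{-1}T(u)$ are then at least $e^{-1}\{1-(4/5)^{1/2}\}>1/30$, and
\[
\Big\{\sum_{j=1}^p(\lambda_j-1)^2\Big\}^{1/2}\le e^{D_J}m^{-1/2}+p^{1/2}(e^{D_J}-1)=O(m^{-1/2}).
\]
On $[1/30,\infty)$ we have $\lambda-1-\log\lambda=O((\lambda-1)^2)$.
As $r\le m$, it follows that $\alpha_{R_J}(u)$ is at least an absolute positive constant.
The expected number of rounds is therefore $O(1)$, and each round uses $O(pJ^2)$ draws.
This completes the proof.
\qed

\end{document}
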